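# The price of universality for weighted quadrature formulas and zonal function networks on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H_{\beta,p}$, $1<p<\infty$, $\beta>q/p$, be the Sobolev spaces on the unit sphere $\mathbb S^q$. For the surface measure, one sequence of quadrature formulas has the optimal order in all these spaces. We show that this fails for general weights, and that the loss is a factor $\sqrt{\log N}$ in the number $N$ of nodes. For every finite positive measure we construct positive formulas, independent of $\beta$ and $p$, with error $O((N/\sqrt{\log N})^{-\alpha})$ in each space in which the least error with $n$ free nodes is $O(n^{-\alpha})$. The logarithm can be avoided on any prescribed countable set of values of $\beta-q/p$. A Bernoulli measure shows that both statements are sharp. With signed formulas, the upper bounds hold for every distribution, provided that $\beta$ is below a prescribed bound and $\beta-q/p$ is not an integer. The same sharp loss occurs when one zonal function network has to approximate a given function in all the norms $L^p$ at once. Here the Legendre coefficients of the activation function behave regularly like $(\ell+1)^{-\beta}$, $1<p<\infty$, and $\beta-q+q/p$ is positive and not an integer.

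*Keywords:* Quadrature on the sphere; Zonal function networks; Nonlinear approximation; Universal methods; Singular measures

## 1. Introduction

This paper studies one question in two dual forms: if the nodes of an approximation are adapted to the object being approximated, must they also be adapted to the norm in which the error is measured? Section 1.1 describes the question for networks, Section 1.2 describes it for quadrature formulas, and Section 1.3 gives the answer. Throughout, $q\ge1$ is an integer, $\mathbb S^q$ is the unit sphere of $\mathbb R^{q+1}$, $\mu$ is its surface measure, and $p'=p/(p-1)$.

### 1.1. Zonal function networks

A zonal function (ZF) network with $n$ neurons is a sum $x\mapsto\sum_{j=1}^na_j\phi(x\cdot\xi_j)$ with real coefficients and centers $\xi_j\in\mathbb S^q$. Mhaskar [15] constructed such networks for activation functions $\phi$ whose Legendre coefficients decay like a power. His networks are universal: neither the smoothness of the target nor the norm enters their definition. Their centers do not depend on the target.

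For a target with singularities, much higher rates may be available when the centers follow the target. Constructions of this kind were given by DeVore and Ron [6] in Euclidean space, and by Ivanov and Petrushev [13] for the Newtonian kernel. In these works the norm is fixed before the centers are chosen. It is natural to ask whether one sequence of networks can achieve the best rate for a given target in every $L^p$.

### 1.2. Quadrature formulas

Our starting point is the following consequence of [15, Theorem 3.2], which extends a theorem of Hesse and Sloan [12]. The notation is explained in Section 2.

**Theorem 1.1.** *Let $1\le r<\infty$ and $w\in L^r$. There are measures $\nu_N$, supported on at most $N$ points, such that for all $1<p<\infty$ and $\beta>q/p$,*
$$\Big|\int gw\,d\mu-\int g\,d\nu_N\Big|\le cN^{-\beta/q+(1/r-1/p')_+}\|w\|_r\|g\|_{\beta,p},\qquad g\in H_{\beta,p}.$$

These formulas are exact for polynomials of degree $cN^{1/q}$ and do not depend on $\beta$ or $p$. Their nodes ignore $w$, and the estimate deteriorates for rough weights.

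When one space is fixed, much is known about adapting to a measure. The partitions of Birman and Solomjak [2] lead to the order $N^{-\beta/q}$ for every finite measure. Kesseböhmer and Niemann [14] use the multifractal spectrum of the measure to obtain better exponents for the related widths. Neumayer, Schäfer and Ullrich [18] construct positive formulas for a given reproducing kernel Hilbert space, with the best possible bound in terms of singular numbers. We ask for formulas which compete with the best formula for the given weight in all the spaces $H_{\beta,p}$ simultaneously.

### 1.3. Objectives of the present paper

We show that, on the scale of power rates, universality costs exactly a factor $\sqrt{\log N}$ in the number of nodes. The upper bound holds for every finite positive measure and all $1<p<\infty$, $\beta>q/p$. It also holds for every distribution, and hence for every target of a ZF network, if $\beta$ is bounded and the integer values of $\beta-q/p$ are excluded. The lower bound holds for one explicit measure and for arbitrary real formulas. For that measure, a sequence of formulas can be of optimal order on a given set of values of $\beta-q/p$ if and only if the set is countable.

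The closest precedent known to us is in combinatorial optimization. Golovin, Gupta, Kumar and Tangwongsan [10] meet a factor $\sqrt{\log m}$ when one set of facilities has to serve $m$ clients well in all $\ell^p$ norms of the distances. Their idea of sampling the exponent has a counterpart in our Lemma 4.1. Behind it is the fact that a convex curve is approximated within $\epsilon$ by a polygon with $O(\epsilon^{-1/2})$ sides [9]. The related mismatch problem in quantization is studied in [11]. In our setting the formulas have arbitrarily high order, the weight may oscillate, and the spaces form a two-parameter family. We show that only the combination $\beta-q/p$ matters for the choice of nodes.

Section 2 collects notation and known facts. The results are stated in Section 3 and proved in Section 4.

## 2. Notations and background

The letters $c,c_1,c_2$ denote positive constants depending on fixed parameters such as $q,\beta,p$. The constants $C$, and those implied by $O$ and $\sim$, may also depend on the weight or target and on the rate. No constant depends on the number of nodes. Finite sets are considered countable. We write
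$$N_*:=N/\sqrt{\log N}.$$

### 2.1. Smoothness classes and errors

Let $\Pi^q_m$ be the space of spherical polynomials of degree at most $m$, and $\mathcal S^*$ the space of real distributions on $\mathbb S^q$. Measures and integrable functions are regarded as distributions. The operator $\partial_\beta$ multiplies the spherical harmonics of degree $\ell$ by $(\ell+1)^\beta$. For real $\beta$ and $1<p<\infty$, the space $H_{\beta,p}$ is defined by the norm $\|g\|_{\beta,p}:=\|\partial_\beta g\|_p$.

A pair $(\beta,p)$ is *admissible* if $1<p<\infty$ and its *index* $t:=\beta-q/p$ is positive. Let $\mathcal M_n$ be the set of real measures supported on at most $n$ points. For an admissible pair, $w\in\mathcal S^*$ and $\nu\in\mathcal M_n$, put
$$\operatorname{err}(w,\nu;\beta,p):=\sup_{\|g\|_{\beta,p}\le1}|w(g)-\nu(g)|=\|w-\nu\|_{-\beta,p'},$$
where the supremum is over smooth $g$, and
$$e_n(w;\beta,p):=\inf_{\nu\in\mathcal M_n}\operatorname{err}(w,\nu;\beta,p).$$

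Let $\phi$ be integrable on $[-1,1]$ with the weight $(1-x^2)^{q/2-1}$. Its Legendre coefficient $\hat\phi(\ell)$ is the eigenvalue, on the harmonics of degree $\ell$, of the integral operator with kernel $\phi(x\cdot y)$. We say that $\phi$ has *order* $\beta>0$ if the sequence $(\ell+1)^\beta\hat\phi(\ell)$ and its reciprocal both satisfy
$$|\Delta^ra_\ell|\le c(\ell+1)^{-r},\qquad 0\le r\le q+1,\tag{2.1}$$
where $\Delta$ is the forward difference. This includes all the activation functions of [15, Theorem 3.1]. Let $D_\phi$ be the operator with multiplier $1/\hat\phi(\ell)$, so that $D_\phi[\phi(\circ\cdot\xi)]=\delta_\xi$. Finally, $E_n(f)_p$ is the $L^p$ distance from $f$ to the set of all ZF networks with activation function $\phi$ and at most $n$ neurons.

### 2.2. Auxiliary operators

Let $\kappa_1,\kappa_2:\mathbb R^q\to\mathbb S^q$ be the inverses of the stereographic projections from the two poles, and let $H^\beta_p$ be the Bessel potential space on $\mathbb R^q$. Fix a smooth nonincreasing function $h$ which equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$, and let $\sigma_m$ be the operator with multiplier $h(\ell/2^m)$. By [17], there is a positive measure $\omega_m$ with at most $c2^{mq}$ atoms which agrees with $\mu$ on $\Pi^q_{6\cdot2^m}$. The weighted formula of [15] is $W_mu:=(\sigma_mu)\,d\omega_m$.

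**Proposition 2.1.** *Let $(\beta,p)$ be admissible.*

(a) [3] *A sequence satisfying (2.1) is a bounded multiplier on $L^r(\mathbb S^q)$ for $1<r<\infty$.*

(b) (Part (a) and [21, Chapter 7].) *For $\eta\in C_c^\infty(\mathbb R^q)$, the map $g\mapsto\eta\,(g\circ\kappa_i)$ is bounded from $H_{\beta,p}$ to $H^\beta_p$, and $g\mapsto(\eta g)\circ\kappa_i^{-1}$ is bounded from $H^\beta_p$ to $H_{\beta,p}$.*

(c) [15, Propositions 2.1, 2.2, Theorems 3.2, 3.3] *The operators $\sigma_m$ are uniformly bounded on $L^{p'}$, and $\|P\|_{p'}\le c2^{m\beta}\|P\|_{-\beta,p'}$ for $P\in\Pi^q_{2^m}$. For $u\in L^{p'}$, the measure $W_mu$ agrees with $u$ on $\Pi^q_{2^{m-1}}$, and $\|u-W_mu\|_{-\beta,p'}\le c2^{-m\beta}\|u\|_{p'}$.*

(d) [19] *Let $v$ be a positive measure on a measurable space, and $V$ a finite-dimensional space of integrable functions. Then some positive measure with at most $\dim V$ atoms agrees with $v$ on $V$.*

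(e) [4, 5, 8] *For each integer $k\ge1$ there is a compactly supported $\varphi\in C^k(\mathbb R^q)$ such that $\varphi(x)=\sum_{m\in\mathbb Z^q}\varphi(m/2)\varphi(2x-m)$, and $\sum_{m\in\mathbb Z^q}P(m)\varphi(x-m)=P(x)$ for all polynomials $P$ of degree at most $k$.*

## 3. Main results

We begin with networks. For $\phi$ of order $\beta$, let $I_\beta$ be the interval of those $p\in(1,\infty)$ for which $\beta>q/p'$.

**Theorem 3.1.** *Let $\phi$ have order $\beta$.*

(a) *For every $f\in L^1$ there are ZF networks $G_N$ with at most $N$ neurons with the following property. If $p\in I_\beta$, $\beta-q/p'$ is not an integer, $\alpha>0$, and $E_n(f)_p=O(n^{-\alpha})$, then*
$$\|f-G_N\|_p=O(N_*^{-\alpha}).$$
*If $D_\phi f$ is a positive measure, then integer values of $\beta-q/p'$ are allowed, and the coefficients can be taken positive.*

(b) *There is a function $f$ such that $E_n(f)_p\sim n^{-\alpha(p)}$, with $\alpha(p)>0$, for all $p\in I_\beta$, while every sequence of ZF networks $G_N$ with at most $N$ neurons satisfies*
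$$\limsup_{N\to\infty}N_*^{\alpha(p)}\|f-G_N\|_p>0\quad\text{for almost every }p\in I_\beta.$$
*Moreover, $\|f-G_N\|_p=O(E_N(f)_p)$ for at most countably many $p\in I_\beta$.*

Part (a) excludes at most $q$ values of $p$ from $I_\beta$. The networks defining $E_n(f)_p$ may depend on $p$, and there is no restriction on their coefficients or on the separation of their centers. Theorem 3.1 follows from the next two theorems.

**Theorem 3.2.** *Let $T\subset(0,\infty)$ be countable, and assume one of the following.*

(i) *$w$ is a finite positive measure, and $\mathcal A$ is the set of all admissible pairs.*

(ii) *$w\in\mathcal S^*$, $k\ge1$ is an integer, and $\mathcal A$ is the set of admissible pairs with $\beta<k$ whose index is not an integer.*

*Then there are $\nu_N\in\mathcal M_N$, positive in case* (i), *with the following properties.*

(a) *For large $N$, $\nu_N$ agrees with $w$ on the spherical polynomials of degree at most $N^{1/q}/C$.*

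(b) *If $(\beta,p)\in\mathcal A$, $\alpha>0$, and $e_n(w;\beta,p)=O(n^{-\alpha})$, then*
$$\operatorname{err}(w,\nu_N;\beta,p)=O(N_*^{-\alpha}).$$
*If in addition $\beta-q/p\in T$, the error is $O(N^{-\alpha})$.*

(c) *If $w$ is a finite signed measure, then $\operatorname{err}(w,\nu_N;\beta,p)=O(N^{-\beta/q})$ for all admissible pairs, with $\beta<k$ in case* (ii).

Part (c) shows that the term $(1/r-1/p')_+$ in Theorem 1.1 disappears when the nodes follow the weight. For $0\ne w\in L^1$, the order $N^{-\beta/q}$ is the best possible (Remark 4.1). Thus the logarithm is a feature of singular weights or, for networks, of targets with $D_\phi f\notin L^1$. We do not know whether (b) holds at integer indices for arbitrary distributions.

To state the lower bound, let $P_\theta$ be the law of a random point of $[0,1)^q$ whose binary digits are all independent. The digits of the first coordinate equal $1$ with probability $\theta$, and all other digits are fair. Let $w^*$ be the image of $P_{1/3}$ under $\kappa_1$. The equation
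$$t=\frac{q-1+\log_2(1+2^\tau)}{\tau}-(q-1)-\log_23\tag{3.1}$$
defines a smooth decreasing bijection $\tau\mapsto t$ from $(0,1)$ onto $(0,\infty)$. We write $\tau(t)$ for its inverse. This is the usual exponent of the adaptive partitions of a self-similar measure; cf. [14].

**Theorem 3.3.** *For an admissible pair with index $t$, let $\alpha:=1/\tau(t)-1/p'$. Then $e_n(w^*;\beta,p)\sim n^{-\alpha}$. For every sequence $\nu_N\in\mathcal M_N$ the following hold.*

(a) *For almost every $t>0$, and all admissible pairs with index $t$,*
$$\limsup_{N\to\infty}N_*^{\alpha}\operatorname{err}(w^*,\nu_N;\beta,p)>0.$$

(b) *The indices of the admissible pairs for which $\operatorname{err}(w^*,\nu_N;\beta,p)=O(N^{-\alpha})$ form a countable set.*

## 4. Proofs

Most of the work takes place in $\mathbb R^q$. A *cube* is a set $Q=x_Q+[0,\rho_Q)^q$ with $\rho_Q=2^{-j}$ and $x_Q\in2^{-j}\mathbb Z^q$. The integer $j=j(Q)\ge0$ is its *generation*. For a family $\mathbf b=(b_Q)$ of nonnegative numbers and $t,\tau>0$, we write $\mathbf b\in\mathcal W(t,\tau)$ if
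$$\sup_{\varepsilon>0}\ \varepsilon^\tau\,\#\{Q:b_Q\rho_Q^t>\varepsilon\}<\infty.$$

In our applications $b_Q$ measures the size of the weight near $Q$, and a good formula for the index $t$ has to resolve the cubes with the largest values of $b_Q\rho_Q^t$. This ranking changes with $t$. The following proposition makes one selection for all $t$.

**Proposition 4.1.** *Suppose that the cubes with $b_Q>0$ lie in a bounded set, and let $T\subset(0,\infty)$ be countable. There are sets of cubes $\Lambda_N$, $N\ge2$, with $\#\Lambda_N\le CN$, such that $\varepsilon_N(t):=\sup_{Q\notin\Lambda_N}b_Q\rho_Q^t$ has the following properties.*

(a) *If $\mathbf b\in\mathcal W(t,\tau)$, then $\varepsilon_N(t)=O(N_*^{-1/\tau})$. If also $t\in T$, then $\varepsilon_N(t)=O(N^{-1/\tau})$.*

(b) *If $\sup_j\sum_{j(Q)=j}b_Q<\infty$, then for every $t>0$ and $\tau=q/(q+t)$ we have $\mathbf b\in\mathcal W(t,\tau)$ and $\varepsilon_N(t)=O(N^{-1/\tau})$.*

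The square root comes from the next lemma.

**Lemma 4.1.** *Let $n,L,R\ge1$ be integers. Let $\mathcal F$ be a finite set of more than $n$ cubes, each with $j(Q)\le L$ and $b_Q>0$. Let $\lambda(t)$ be the $(n+1)$st largest of the numbers $b_Q\rho_Q^t$, $Q\in\mathcal F$. Then*
$$\Gamma:=\{Q\in\mathcal F:\ b_Q\rho_Q^t>2\lambda(t)\text{ for some }t\in[0,R]\}$$
*has at most $3nR\sqrt L$ elements.*

**Proof.** The function $F=\log_2\lambda$ is continuous. For $j=0,\dots,L$, let $s_j$ minimize $F(s)+js$ on $[0,R]$. Adding the inequalities which express the minimality of $s_i$ and $s_j$ gives $(j-i)(s_j-s_i)\le0$. Hence both coordinates of
$$\big(\lfloor j/\sqrt L\rfloor,\ \lfloor s_j\sqrt L\rfloor\big)$$
are monotone in $j$, and this pair takes at most $1+\sqrt L+R\sqrt L\le3R\sqrt L$ values. Choose one representative $i$ for each value.

If $i$ represents $j$, then $|j-i|\,|s_i-s_j|\le1$. Therefore, for all $t\in[0,R]$,
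$$\begin{aligned}F(s_i)+js_i&\le F(s_j)+is_j+(j-i)s_i\\&=F(s_j)+js_j+(j-i)(s_i-s_j)\le F(t)+jt+1.\end{aligned}$$
A cube $Q\in\Gamma$ of generation $j$ satisfies $\log_2b_Q>F(t)+jt+1$ for some $t$. It follows that $b_Q\rho_Q^{s_i}>\lambda(s_i)$. For each representative $i$, at most $n$ cubes of $\mathcal F$ have this property. $\square$

**Proof of Proposition 4.1.** Let $t_*:=\inf\{t>0:\sup_Qb_Q\rho_Q^t<\infty\}$. Add $t_*$ to $T$ if $0<t_*<\infty$, and write $T=\{t_1,t_2,\dots\}$. We define $\Lambda_N$ as the union of three kinds of sets.

First, let $\ell=\lceil\log_2N\rceil$. For each $i\ge0$ with $n_i:=\lfloor16^{-i}N/\sqrt\ell\rfloor\ge1$, let $\mathcal F_i$ consist of the cubes with $b_Q>0$ and $j(Q)\le4^i\ell$. Let $\Gamma_i$ be given by Lemma 4.1 with $n=n_i$, $L=4^i\ell$, $R=4^i$. If $\#\mathcal F_i\le n_i$, take $\Gamma_i=\mathcal F_i$. In either case $\#\Gamma_i\le3\cdot2^{-i}N$.

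Second, let $\delta_i\in[0,\infty]$ be the infimum of the $\delta>0$ with $\#\{Q:b_Q\rho_Q^{t_i}>\delta\}\le2^{-i}N$. The set $\{Q:b_Q\rho_Q^{t_i}>\delta_i\}$ has at most $2^{-i}N$ elements, and we include it.

Third, under the hypothesis of (b), let $j_0=\lfloor(\log_2N)/q\rfloor$. We include the cubes with $j(Q)\le j_0$ and $b_Q>0$, and those with $j(Q)>j_0$ and $b_Q>(j(Q)-j_0)^2/N$. There are at most $CN$ of these.

Thus $\#\Lambda_N\le CN$. The third choice gives
$$\varepsilon_N(t)\le N^{-1}\sup_{j>j_0}(j-j_0)^22^{-jt}\le CN^{-1-t/q}.$$
Since this holds for all $N\ge2$ and $\mathbf b$ is bounded, both assertions of (b) follow.

Now let $\mathbf b\in\mathcal W(t,\tau)$. If $t=t_i$, then $\varepsilon_N(t)\le\delta_i=O(N^{-1/\tau})$. If $t\notin T$, then $t>t_*$, so $b_Q\rho_Q^t\le C\rho_Q^\delta$ for some $\delta>0$. Fix $i$ with $4^i\ge\max\{t,1/(\delta\tau)\}$, and let $N$ be so large that $n_i\ge1$. Cubes outside $\mathcal F_i$ satisfy $b_Q\rho_Q^t\le CN^{-1/\tau}$. Cubes in $\mathcal F_i\setminus\Gamma_i$ satisfy $b_Q\rho_Q^t\le2\lambda(t)\le Cn_i^{-1/\tau}$. This proves (a). $\square$

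We next connect the classes $\mathcal W(t,\tau)$ with quadrature errors. Fix an admissible pair with index $t$, an integer $k>\beta$, and a number $A\ge2+\sqrt q$. Write $\|\cdot\|$ for the norm of $H^\beta_p$ and $\|\cdot\|_*$ for the dual norm. Let $B_Q$ be the closed ball $B(x_Q,A\rho_Q)$. It contains $B(\xi,2\rho_Q)$ for every $\xi\in Q$.

A *bump on $Q$* is a function $\psi\in C^k$, supported in $B_Q$, with $|D^\gamma\psi|\le\rho_Q^{-|\gamma|}$ for $|\gamma|\le k$. We denote by $\operatorname{osc}_Q(g)$ the distance in $C(B_Q)$ from $g$ to the polynomials of degree less than $k$. The following lemma combines standard devices from [7, 20].

**Lemma 4.2.** *Let $\Lambda$ be a finite set of cubes, $\psi_Q$ a bump on $Q$ for each $Q\in\Lambda$, and $g\in H^\beta_p$. Then*
$$\Big\|\sum_{Q\in\Lambda}\rho_Q^t\psi_Q\Big\|\le c(\#\Lambda)^{1/p},\tag{4.1}$$
$$\sum_{Q\in\Lambda}\rho_Q^{-t}\operatorname{osc}_Q(g)\le c(\#\Lambda)^{1/p'}\|g\|.\tag{4.2}$$
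*If $\alpha>0$, $1/\tau=\alpha+1/p'$, and $\mathbf b\in\mathcal W(t,\tau)$, then for all $\varepsilon\ge0$,*
$$\sum_{Q:\ b_Q\rho_Q^t\le\varepsilon}b_Q\operatorname{osc}_Q(g)\le C\varepsilon^{\alpha\tau}\|g\|.\tag{4.3}$$

**Proof.** Let $1<r<\infty$. A point lies in at most $c$ balls $B_Q$ of each generation. Hence $S_r:=\sum_{Q\in\Lambda}\rho_Q^{-q/r}1_{B_Q}$ is at each point at most $c$ times its largest term. So $S_r^r\le c\sum_{Q\in\Lambda}\rho_Q^{-q}1_{B_Q}$, and
$$\|S_r\|_r\le c(\#\Lambda)^{1/r}.\tag{4.4}$$

Consider the entire function $F(z)=\sum_{Q\in\Lambda}\rho_Q^{kz-q/p}\psi_Q$. By (4.4), its $L^p$ norm on $\operatorname{Re}z=0$ and its $W^k_p$ norm on $\operatorname{Re}z=1$ are at most $c(\#\Lambda)^{1/p}$. Since $[L^p,W^k_p]_{\beta/k}=H^\beta_p$ [1, Theorem 6.4.5], evaluation at $z=\beta/k$ gives (4.1).

For (4.2), write $g$ as the Bessel potential of a function $u$ with $\|u\|_p=\|g\|$. A dyadic partition of unity in frequency gives $g=\sum_{l\ge0}g_l$, where $g_l=2^{l(q-\beta)}K_l(2^l\cdot)*u$ and the $K_l$ form a bounded set in the Schwartz class. Choose $1<s<p$ with $\beta>q/s$, and let $G=(M|u|^s)^{1/s}$, where $M$ is the Hardy–Littlewood maximal operator. Then $\|G\|_p\le c\|g\|$. Hölder's inequality and a decomposition into dyadic annuli about $x$ give, for all $x,y$ and $|\gamma|\le k$,
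$$\begin{aligned}|D^\gamma g_l(x)|&\le c2^{l(|\gamma|-\beta)}\Big(\int\frac{2^{lq}|u(z)|^s\,dz}{(1+2^l|x-z|)^{q+1}}\Big)^{1/s}\\&\le c2^{l(|\gamma|-\beta)}(1+2^l|x-y|)^{q/s}G(y).\end{aligned}$$
On $B_Q$, approximate $g_l$ by its Taylor polynomial of degree $k-1$ if $l\le j(Q)$, and by zero otherwise. For $y\in B_Q$ this yields
$$\operatorname{osc}_Q(g)\le cG(y)\Big(\sum_{l\le j(Q)}2^{-l\beta}(2^l\rho_Q)^k+\sum_{l>j(Q)}2^{-l\beta}(2^l\rho_Q)^{q/s}\Big)\le c\rho_Q^\beta G(y).$$
Averaging over $y$, we see that the left side of (4.2) is at most $c\int GS_{p'}$. Now (4.4) gives (4.2).

Finally, split the sum in (4.3) according to $2^{-i-1}\varepsilon<b_Q\rho_Q^t\le2^{-i}\varepsilon$, $i\ge0$. By (4.2), the $i$th part is at most $C(2^{-i}\varepsilon)^{1-\tau/p'}\|g\|$, and $1-\tau/p'=\alpha\tau>0$. $\square$

To compare with arbitrary formulas we need a converse estimate. The inverse theorems of [16] involve the separation of the centers, which is not available here, so we give a direct argument. For a distribution $u$ with $\|u\|_*<\infty$, let $m_Q(u)$ be the supremum of $|u(\psi)|$ over all bumps on $Q$. Let $e_n(u)$ be the distance in $\|\cdot\|_*$ from $u$ to the measures on $\mathbb R^q$ with at most $n$ atoms.

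**Proposition 4.2.** *Suppose that $e_n(v)=O(n^{-\alpha})$ with $\alpha>0$, and let $1/\tau=\alpha+1/p'$. If $v$ is a positive measure, or if $t$ is not an integer, then $(m_Q(v))\in\mathcal W(t,\tau)$.*

**Proof.** Put $\lambda_Q(u)=m_Q(u)\rho_Q^t$ and $\mathcal N(u,\varepsilon)=\#\{Q:\lambda_Q(u)>\varepsilon\}$. Testing $u$ on sums of suitably chosen bumps and using (4.1), we obtain
$$\mathcal N(u,\varepsilon)\le(c\|u\|_*/\varepsilon)^{p'}.\tag{4.5}$$
This applies to $v$, because point masses have finite norm.

We will show that there are $\eta,c_1,c_2>0$ such that, for every large integer $J$,
$$\mathcal N(v,\varepsilon)\le C(J)\varepsilon^{-\tau}+c_1\mathcal N(v,c_22^{\eta J}\varepsilon),\qquad0<\varepsilon\le1.\tag{4.6}$$
This suffices. Indeed, fix $J$ so that $K=c_22^{\eta J}\ge2$ and $c_1K^{-\tau}\le1/2$. The function $H(\varepsilon)=\varepsilon^\tau\mathcal N(v,\varepsilon)$ is bounded on $[1,\infty)$ by (4.5), and satisfies $H(\varepsilon)\le C+H(K\varepsilon)/2$ on $(0,1]$. By iteration it is bounded.

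To prove (4.6), assume $2^J\ge2A$ and let $n=\lceil\varepsilon^{-\tau}\rceil$. Choose $\nu$ supported on a set $X$ of at most $n$ points so that $u=v-\nu$ satisfies $\|u\|_*\le Cn^{-\alpha}$. By (4.5),
$$\mathcal N(u,\varepsilon/2)\le C\varepsilon^{-\tau}.\tag{4.7}$$
If $B_Q$ misses $X$, then $\lambda_Q(v)=\lambda_Q(u)$, and (4.7) accounts for these cubes. Call $Q$ *heavy* if $\lambda_Q(v)>\varepsilon$ and $B_Q$ meets $X$, and for each heavy cube choose $\xi_Q\in X\cap B_Q$. It remains to count the heavy cubes. Fix a smooth function $\Omega\ge0$, supported in $B(0,2)$ and equal to $1$ on $B(0,1)$, and write $\Omega_{\xi,s}(x)=\Omega((x-\xi)/s)$.

*Case 1: $v$ is a positive measure.* Fix $\xi\in X$, and among the finitely many heavy cubes with $\xi_Q=\xi$ let $Q'$ have the largest generation. At most $cJ$ of these cubes have $j(Q)>j(Q')-J$. For each of the others, $B_{Q'}\subset B(\xi,\rho_Q)$. Let $Q^*$ be the cube of generation $j(Q)$ containing $\xi$. A fixed multiple of $\Omega_{\xi,\rho_Q}$ is a bump on $Q^*$. Hence
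$$m_{Q^*}(v)\ge c\,v(B_{Q'})\ge c\,m_{Q'}(v),$$
and so $\lambda_{Q^*}(v)>c2^{tJ}\varepsilon$. The map $Q\mapsto Q^*$ has bounded multiplicity. This proves (4.6) with $\eta=t$.

*Case 2: $t$ is not an integer.* Let $J'=J+\lceil\log_2(A+1)\rceil$. There are at most $cJ'n$ heavy cubes of generation less than $J'$. For any other heavy cube, put $j=j(Q)$, $\xi=\xi_Q$, $r=2^{-J}\rho_Q$ and $R=2^J\rho_Q$. Call $Q$ *crowded* if $r\le|\zeta-\xi|\le AR$ for some $\zeta\in X$.

We first count the crowded cubes. Choose $X_0\subset X_1\subset\cdots$, where $X_i$ is a maximal subset of $X$ with mutual distances at least $2^{-i}$. Let $i(z)$ be the least $i$ with $z\in X_i$. If $Q$ is crowded, there are points of $X_{j+J+1}$ at distance less than $r/2$ from $\xi$ and from $\zeta$. These two points are distinct, and their distance is less than $(A+1)R\le2^{J'-j}$. So they are not both in $X_{j-J'}$. One of them, say $z$, therefore satisfies
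$$j-J'<i(z)\le j+J+1,\qquad|z-x_Q|\le C(J)\rho_Q.$$
Each $z\in X$ is related in this way to at most $C(J)$ cubes. Thus there are at most $C(J)n$ crowded cubes.

Suppose now that $Q$ is not crowded. Let $Q^-$ and $Q^+$ be the cubes of sides $r$ and $R$ containing $\xi$. Let $\psi$ be a bump on $Q$, and let $P$ be its Taylor polynomial at $\xi$ of degree $d=\lfloor t\rfloor<k$. Every point of $X$ is at distance less than $r$ or more than $2R$ from $\xi$. Hence
$$\psi=P\,\Omega_{\xi,R}+(\psi-P)\,\Omega_{\xi,r}\quad\text{on }X.$$
By the formulas of Leibniz and Taylor, the first term is $c2^{Jd}$ times a bump on $Q^+$, and the second is $c2^{-J(d+1)}$ times a bump on $Q^-$. With $\eta=\min\{t-d,\,d+1-t\}>0$, it follows that
$$\lambda_Q(\nu)\le c2^{-\eta J}\big(\lambda_{Q^+}(\nu)+\lambda_{Q^-}(\nu)\big).$$
Since $v=u+\nu$ and $\lambda_Q(v)>\varepsilon$, either $\lambda_Q(u)>\varepsilon/2$, or one of the four numbers $\lambda_{Q^\pm}(u)$, $\lambda_{Q^\pm}(v)$ exceeds $c_22^{\eta J}\varepsilon$.

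The maps $Q\mapsto Q^\pm$ have multiplicity bounded independently of $J$. For $Q^-$ this is clear. If two cubes which are not crowded have the same $Q^+$, their chosen points are within $\sqrt qR\le AR$ of each other, and hence within $r$. The two cubes then have the same generation and are at distance at most $c\rho_Q$. Together with (4.7), this proves (4.6) for all $J$ with $c_22^{\eta J}\ge1/2$. $\square$

We can now prove the main results.

**Proof of Theorem 3.2.** It is enough to construct formulas with at most $CN$ nodes and then replace $N$ by $\lfloor N/C\rfloor$.

*Reduction to $\mathbb R^q$.* Let $\chi_1+\chi_2=1$, where $\chi_i\ge0$ is smooth and vanishes near the pole omitted by $\kappa_i$. Let $\eta_i\in C_c^\infty(\mathbb R^q)$ equal $1$ on the support of $\chi_i\circ\kappa_i$. Define compactly supported distributions $w_i(g)=w(\chi_i\,(g\circ\kappa_i^{-1}))$. The same localization takes a member of $\mathcal M_n$ to a measure with at most $n$ atoms, so Proposition 2.1(b) gives $e_n(w_i)\le c\,e_n(w;\beta,p)$.

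Conversely, given formulas $\nu^{(i)}$ for $w_i$, put $\nu(g)=\sum_i\nu^{(i)}(\eta_i\,(g\circ\kappa_i))$. Since $w(g)=\sum_iw_i(\eta_i\,(g\circ\kappa_i))$, we have
$$\operatorname{err}(w,\nu;\beta,p)\le c\sum_i\|w_i-\nu^{(i)}\|_*.$$
We may therefore work with $v=w_i$.

*Case* (i). Put $b_Q=v(Q)$, and take $\Lambda_N$ from Proposition 4.1. Let $\mathcal P_N$ consist of the maximal cubes among those which have positive mass and do not belong to $\Lambda_N$. These cubes are disjoint and carry all the mass of $v$. Each has generation $0$ or has its parent in $\Lambda_N$, so $\#\mathcal P_N\le CN$.

For $k\ge1$ put $N_k=\lfloor2^{-k}k^{-q}N\rfloor$. Let $V$ be spanned by the following functions on the support of $v$:

- $P\circ\kappa_i$, where $P\in\Pi^q_{N^{1/q}}$;
- $1_QP$, where $k\ge1$, $N_k\ge2$, $Q\in\mathcal P_{N_k}$, and $P$ is a polynomial on $\mathbb R^q$ of degree less than $k$.

Then $\dim V\le CN$. Let $\nu$ be the positive measure given by Proposition 2.1(d). The first family of functions ensures (a).

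Given an admissible pair, fix $k>\beta$ and let $N$ be large. The measures $v$ and $\nu$ have the same total mass and the same mass on each $Q\in\mathcal P_{N_k}$. Thus $\nu$ is also carried by these cubes. Subtracting a best polynomial on each of them, we get
$$|v(g)-\nu(g)|\le2\sum_{Q\in\mathcal P_{N_k}}b_Q\operatorname{osc}_Q(g).\tag{4.8}$$
Under the hypothesis of (b), Proposition 4.2 and the inequality $b_Q\le c\,m_Q(v)$ give $\mathbf b\in\mathcal W(t,\tau)$, where $1/\tau=\alpha+1/p'$. By (4.3), $\|v-\nu\|_*\le C\varepsilon_{N_k}(t)^{\alpha\tau}$. Proposition 4.1(a) now yields (b). Part (c) follows in the same way from Proposition 4.1(b), because $1+t/q=\beta/q+1/p'$.

*Case* (ii). Increasing $k$, we may assume that the distribution $v$ has order at most $k$. Its action on $C_c^k$ then agrees, by mollification, with its extension to $H^\beta_p$ whenever $\|v\|_*<\infty$. We use the interpolating wavelet expansion of [8]. With $\varphi$ as in Proposition 2.1(e), put
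$$\varphi_Q(x)=\varphi\Big(\frac{x-x_Q}{\rho_Q}\Big),\qquad I_jg=\sum_{j(Q)=j}g(x_Q)\varphi_Q,\qquad d_Q(g)=(g-I_{j(Q)-1}g)(x_Q),$$
where $I_{-1}=0$. Each $d_Q$ is a combination of at most $c$ point evaluations with bounded coefficients. Choose $A$ so large that these points and the support of $\varphi_Q$ lie in $B_Q$. For $j(Q)\ge1$, $d_Q$ annihilates the polynomials of degree at most $k$, and so $|d_Q(g)|\le c\operatorname{osc}_Q(g)$.

The refinement equation gives $I_jI_{j-1}=I_{j-1}$, whence $I_jg-I_{j-1}g=\sum_{j(Q)=j}d_Q(g)\varphi_Q$. For $g\in C_c^\infty$, Taylor's formula shows that $I_jg\to g$ in $C^k$. Thus $v(g)=\sum_Qv(\varphi_Q)d_Q(g)$.

Take $\Lambda_N$ from Proposition 4.1 with $b_Q=|v(\varphi_Q)|$, add the finitely many cubes of generation $0$ with $b_Q>0$, and define
$$\nu=\sum_{Q\in\Lambda_N}v(\varphi_Q)\,d_Q.$$
This formula has at most $CN$ nodes, and
$$|v(g)-\nu(g)|\le c\sum_{Q\notin\Lambda_N}b_Q\operatorname{osc}_Q(g).$$
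We have $b_Q\le c\,m_Q(v)$, and $\sum_{j(Q)=j}b_Q\le C$ if $v$ is a finite signed measure. So (b) and (c) follow as in case (i).

It remains to arrange (a) in case (ii). Let $\nu$ now be the resulting formula on the sphere, let $u=w-\nu$, and choose $m$ with $2^{mq}\sim N$. The measure $W_m\sigma_mu$ has at most $cN$ atoms and agrees with $u$ on $\Pi^q_{2^{m-1}}$. By Proposition 2.1(c), for every admissible pair,
$$\|W_m\sigma_mu\|_{-\beta,p'}\le\|\sigma_mu\|_{-\beta,p'}+c2^{-m\beta}\|\sigma_mu\|_{p'}\le c\|u\|_{-\beta,p'}.$$
Hence $\nu+W_m\sigma_mu$ satisfies (a), (b) and (c). $\square$

**Proof of Theorem 3.3.** Let $v=P_{1/3}$, $\tau=\tau(t)$, and $\theta=1/(1+2^\tau)\in(1/3,1/2)$. Equation (3.1) says that
$$(v(Q)\rho_Q^t)^\tau=P_\theta(Q)\quad\text{for all cubes }Q\subset[0,1)^q.\tag{4.9}$$
For both $v$ and $P_\theta$, a child has at least $3^{-q}$ times the mass of its parent. For $0<\delta<1$, let $\mathcal Q_\delta$ be the set of maximal cubes in $[0,1)^q$ with $P_\theta(Q)\le\delta$. These cubes partition $[0,1)^q$ and satisfy $P_\theta(Q)>3^{-q}\delta$. In particular $\#\mathcal Q_\delta\le3^q/\delta$.

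Fix $k>\beta$, and apply Proposition 2.1(d) to the piecewise polynomials of degree less than $k$ on $\mathcal Q_\delta$. This gives a formula with at most $c/\delta$ nodes. Arguing as for (4.8), and using (4.2) and (4.9), we find that its error is at most $c\delta^{1/\tau-1/p'}=c\delta^\alpha$. By Proposition 2.1(b), $e_n(w^*;\beta,p)\le cn^{-\alpha}$.

For the lower bounds, let $U$ be a union of cubes of $\mathcal Q_\delta$ with $P_\theta(U)\ge3/4$. We claim that every formula $\nu$ with at most $1/(4\delta)$ nodes in $\kappa_1(U)$ satisfies
$$\operatorname{err}(w^*,\nu;\beta,p)\ge c\delta^\alpha.\tag{4.10}$$
Indeed, $U$ contains at least $3/(4\delta)$ cubes of $\mathcal Q_\delta$. The set $\Lambda$ of those whose images contain no node has at least $1/(2\delta)$ elements. By rescaling one function, we obtain bumps $\psi_Q\ge0$ which are supported in the interior of $Q$ and are at least $c$ on a subcube of side $\rho_Q/4$. Then $v(\psi_Q)\ge c\,v(Q)$. Let $g$ be the function $\sum_{Q\in\Lambda}\rho_Q^t\psi_Q$, transferred to the sphere. We have $\nu(g)=0$, $w^*(g)\ge c\,\delta^{1/\tau}\#\Lambda$ by (4.9), and $\|g\|_{\beta,p}\le c(\#\Lambda)^{1/p}$ by (4.1). This proves (4.10). The choice $U=[0,1)^q$, $\delta=1/(4n)$ gives $e_n(w^*;\beta,p)\ge cn^{-\alpha}$.

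Now let $\nu_N\in\mathcal M_N$, with $N$ so large that $j_N:=\lfloor(\log_3N)/(2q)\rfloor\ge1$. Let $S(x)$ be the number of ones among the first $j_N$ binary digits of $x_1$, and put
$$U_{\theta,N}=\{x\in[0,1)^q:\ |S(x)/j_N-\theta|\le j_N^{-1/2}\}.$$
By Chebyshev's inequality, $P_\theta(U_{\theta,N})\ge3/4$. Let $n_N(\theta)$ be the number of nodes of $\nu_N$ in $\kappa_1(U_{\theta,N})$, and take $\delta=1/(4n_N(\theta)+4\sqrt N)$. Each $Q\in\mathcal Q_\delta$ has $3^{-qj(Q)}\le P_\theta(Q)\le N^{-1/2}$, and so $j(Q)\ge j_N$. Thus $U_{\theta,N}$ is a union of cubes of $\mathcal Q_\delta$, and (4.10) gives
$$\operatorname{err}(w^*,\nu_N;\beta,p)\ge c\big(n_N(\theta)+\sqrt N\big)^{-\alpha}.\tag{4.11}$$

A point belongs to $U_{\theta,N}$ only for $\theta$ in an interval of length $2j_N^{-1/2}$. Therefore
$$\int_{1/3}^{1/2}n_N(\theta)\,d\theta\le2Nj_N^{-1/2}\le cN_*.$$
By Fatou's lemma, $\liminf_Nn_N(\theta)/N_*<\infty$ for almost every $\theta$. Since $t$ is a smooth function of $\theta$, the exceptional values of $t$ form a null set, and (4.11) proves (a).

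If the error is $O(N^{-\alpha})$, then (4.11) shows that $a(\theta):=\liminf_Nn_N(\theta)/N>0$. For distinct $\theta_1,\dots,\theta_m$, the sets $U_{\theta_i,N}$ are disjoint when $N$ is large, so $\sum_ia(\theta_i)\le1$. Hence $a(\theta)>0$ for at most countably many $\theta$. This proves (b). $\square$

**Remark 4.1.** Let $0\ne w\in L^1$, and let $v$ be the pullback of $w\,d\mu$ under $\kappa_1$. Choose a cube of generation $0$ on which $v$ does not vanish identically. By the Lebesgue differentiation theorem, for large $j$ at least $2^{jq}/C$ of its subcubes of generation $j$ satisfy $|v(\psi_Q)|\ge2^{-jq}/C$. Choose $j$ with $2^{jq}\sim n$ so that there are at least $2n$ of them. The test function used for (4.10), with suitable signs, then gives $e_n(w;\beta,p)\ge n^{-\beta/q}/C$.

**Proof of Theorem 3.1.** The networks with at most $n$ neurons are the functions $G_\nu(x)=\int\phi(x\cdot y)\,d\nu(y)$, $\nu\in\mathcal M_n$. Since $D_\phi G_\nu=\nu$, Proposition 2.1(a) gives, uniformly in $\nu$,
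$$\|f-G_\nu\|_p\sim\|D_\phi f-\nu\|_{-\beta,p}=\operatorname{err}(D_\phi f,\nu;\beta,p').$$
For $p\in I_\beta$, the pair $(\beta,p')$ is admissible and has index $\beta-q/p'$. In particular $E_n(f)_p\sim e_n(D_\phi f;\beta,p')$.

Part (a) is Theorem 3.2 for $w=D_\phi f$, with any $k>\beta$ in case (ii). For part (b), take $f(x)=\int\phi(x\cdot y)\,dw^*(y)$ and apply Theorem 3.3. The map $p\mapsto\beta-q/p'$ is a diffeomorphism of $I_\beta$ onto its image, so null sets and countable sets of indices correspond to null sets and countable sets of exponents $p$. $\square$
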